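\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\it Proof.}\ }{\hfill$\Box$\vskip 5pt}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{{\bf x}}
\newcommand{\COP}{\mathbb{COP}_{m,n}}
\newcommand{\CP}{\mathbb{CP}_{m,n}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{\bf\Large Completely Positive Tensors and the Coclique Number of a Uniform Hypergraph: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Huang and Qi proved that if $G$ is an $m$-uniform hypergraph with coclique number $\omega(G)$, then $\omega(G)^{m-1}$ is the optimal value of a linear program over the completely positive tensor cone. We prove this theorem by adding up one elementary inequality over the rank one terms of a feasible tensor. The proof uses no compactness, extreme points or optimality conditions, and it identifies all optimal solutions. Their copositive upper bound for $\omega(G)$ is then obtained without duality, by evaluating a form at one vector. Finally, we give short proofs of the simplex criteria and the convexity theorems on which their detection algorithm is built.

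\medskip
\noindent{\bf Keywords:} Completely positive tensor; Copositive tensor; Uniform hypergraph; Coclique number; $Z$-tensor

\noindent{\bf AMS Subject Classification (2010):} 15A69, 05C65, 90C25.
\end{abstract}

\section{Introduction}
Copositive tensors \cite{Qi13} and completely positive tensors \cite{QXX14} appear in polynomial optimization \cite{PVZ15}, in particle physics \cite{K16} and in hypergraph theory \cite{CHQ18}. Their use in combinatorics goes back to the matrix case. There, de Klerk and Pasechnik \cite{KP02} showed that the stability number of a graph is the value of a completely positive program, a fact closely tied to the theorem of Motzkin and Straus \cite{MS65}. A Motzkin--Straus theorem for uniform hypergraphs was found by Rota Bul\`o and Pelillo \cite{RP09}.

In \cite[Theorem 5.1]{CHQ18}, Chen, Huang and Qi extended the completely positive formulation to $m$-uniform hypergraphs. Their proof takes an optimal extreme point of the feasible set, identifies it as a rank one tensor, and appeals to optimality conditions to see that the nonzero entries of its factor are equal. A relaxation of the program and weak duality then lead to a copositive upper bound for the coclique number \cite[Theorem 5.2]{CHQ18}. We know of no other written proof of the formulation for $m\geq3$.

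For graphs, short proofs are available. Bekker \cite[Chapter 1, Section 2]{B26} passes to an optimal extreme point and applies the Cauchy--Schwarz inequality. DeCorte, de Oliveira Filho and Vallentin \cite[Section 3]{DOV22} write a feasible matrix as a convex combination of normalized rank one matrices, select one whose objective value is at least the average, and apply the Cauchy--Schwarz inequality on its support, which is a stable set. Their argument is the closest to ours, and the idea of combining the support observation with a norm inequality belongs to this earlier work. Emine and Ghaddar \cite[Section 4]{EG26} use estimates of the same kind for bicliques.

Each of the three proofs in \cite{B26,CHQ18,DOV22} first reduces the problem to a single rank one feasible point. Is such a reduction needed?

In this paper, we show that it is not. The inequality that matters is linear in the tensor, so it can be added up over any nonnegative decomposition. What remains of the proof is the definition of complete positivity and the convexity of $t^m$.

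Section 2 contains the definitions and the one inequality we need. Section 3 proves the main theorem and the upper bound. Section 4, which is independent of Section 3, treats the theorems behind the detection algorithm of \cite{CHQ18}. Section 5 concludes. No result from the literature is assumed, and theorem numbers in \cite{CHQ18} refer to the arXiv version.

Throughout, $m\geq2$ and $n\geq1$ are integers, $[n]=\{1,\dots,n\}$, $\mathbb{N}$ is the set of positive integers, and $\mathbb{R}^n_+$ is the nonnegative orthant. The support of a vector $\x$ is $\supp(\x)=\{i: x_i\neq0\}$. For $S\subseteq[n]$, the vector ${\bf e}_S$ has entries $1$ on $S$ and $0$ elsewhere. Inequalities between tensors are entrywise.

\section{Preliminaries}
Let $\mathbb{S}_{m,n}$ be the space of real symmetric tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. The inner product of two tensors is $\langle\A,\mathcal{B}\rangle=\sum a_{i_1\cdots i_m}b_{i_1\cdots i_m}$. The outer product ${\bf v}_1\circ\cdots\circ{\bf v}_m$ has entries $({\bf v}_1)_{i_1}\cdots({\bf v}_m)_{i_m}$. We write $\x^{\circ m}=\x\circ\cdots\circ\x$ and $\A\x^m=\langle\A,\x^{\circ m}\rangle$. All entries of the tensor $\E$ are $1$, while the identity tensor $\I$ has entries $1$ where $i_1=\cdots=i_m$ and $0$ elsewhere. Hence
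$$
\E\x^m=\Big(\sum_{i=1}^n x_i\Big)^m,\qquad \I\x^m=\sum_{i=1}^n x_i^m .
$$

\begin{definition}{\bf\cite{Qi13,QXX14}}
A tensor $\X\in\mathbb{S}_{m,n}$ is completely positive if $\X=\sum_{k=1}^r\x_k^{\circ m}$ for some $\x_1,\dots,\x_r\in\mathbb{R}^n_+$. A tensor $\A\in\mathbb{S}_{m,n}$ is copositive if $\A\x^m\geq0$ for all $\x\in\mathbb{R}^n_+$, and strictly copositive if the inequality is strict for all such $\x\neq{\bf 0}$. The completely positive and copositive cones are denoted by $\CP$ and $\COP$.
\end{definition}

The following lemma is the classical power mean inequality. We include its proof.

\begin{lemma}\label{mean}
Let $s\in[n]$. If $\x\in\mathbb{R}^n_+$ has at most $s$ nonzero entries, then $\E\x^m\leq s^{m-1}\,\I\x^m$.
\end{lemma}
\begin{proof}
Take a set $T\supseteq\supp(\x)$ of $s$ indices, and let $a$ be the mean of the $x_i$, $i\in T$. The convex function $t^m$ on $[0,\infty)$ lies above its tangent at $a$, so
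\begin{equation}\label{tangent}
x_i^m\geq a^m+ma^{m-1}(x_i-a),\qquad i\in T.
\end{equation}
On summing over $T$, the linear terms cancel. Thus $s^{m-1}\,\I\x^m\geq (sa)^m=\E\x^m$.
\end{proof}

\section{The coclique number of a uniform hypergraph}
An $m$-uniform hypergraph $G=([n],E)$ has vertex set $[n]$ and a set $E$ of edges, each of which is an $m$-element subset of $[n]$.

\begin{definition}
A coclique of $G$ is a set of vertices that contains no edge. The coclique number $\omega(G)$ is the maximum size of a coclique.
\end{definition}

We now prove the main theorem. It is stated in \cite{CHQ18} for $m\geq3$ and $E\neq\emptyset$, but neither restriction is needed.

\begin{theorem}\label{main}{\bf\cite[Theorem 5.1]{CHQ18}}
For every $m$-uniform hypergraph $G=([n],E)$, the problem
$$
\begin{array}{lll}
{\rm (P)}\quad & \max & \langle\X,\E\rangle\\
& {\rm s.t.} & \X_{i_1\cdots i_m}=0\quad\mbox{for }\{i_1,\dots,i_m\}\in E,\\
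& & \langle\X,\I\rangle=1,\quad \X\in\CP
\end{array}
$$
has optimal value $\omega(G)^{m-1}$, and this value is attained.
\end{theorem}
\begin{proof}
Put $\omega=\omega(G)$, and let $\X=\sum_k\x_k^{\circ m}$ be feasible, with all $\x_k\in\mathbb{R}^n_+$. Since $0\leq\x_k^{\circ m}\leq\X$, each $\x_k^{\circ m}$ vanishes on the edges. So $\supp(\x_k)$ contains no edge and has at most $\omega$ elements. By Lemma \ref{mean},
\begin{equation}\label{chain}
\langle\X,\E\rangle=\sum_k\E\x_k^m\leq\omega^{m-1}\sum_k\I\x_k^m=\omega^{m-1}\langle\X,\I\rangle=\omega^{m-1}.
\end{equation}
For a coclique $S$ of size $\omega$, the tensor ${\bf e}_S^{\circ m}/\omega$ is feasible and has objective value $\omega^m/\omega=\omega^{m-1}$.
\end{proof}

\begin{remark}\rm
Written out in full, the proof in \cite{CHQ18} needs three further facts:
\begin{itemize}
\item[(a)] the feasible set is compact, so that some extreme point is optimal;
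\item[(b)] its extreme points have rank one, although it is cut out of $\CP$ by many equations;
\item[(c)] the factor of an optimal rank one tensor is constant on its support.
\end{itemize}
None of them is used above. Compared with the graph proof in \cite{DOV22}, which would extend to tensors by H\"older's inequality, the saving is smaller: the normalization of the factors and the selection of one of them disappear. The one estimate that remains, Lemma \ref{mean} with $s=\omega(G)$, is itself a special case of the theorem. Indeed, take $\X=\x^{\circ m}/\I\x^m$ with a nonzero $\x\in\mathbb{R}^n_+$ supported in a maximum coclique.
\end{remark}

The structure of the optimal solutions, which is an input to the proof in \cite{CHQ18}, can now be read off from the case of equality.

\begin{corollary}
The optimal solutions of {\rm (P)} are exactly the convex combinations of the tensors ${\bf e}_S^{\circ m}/\omega(G)$, where $S$ ranges over the maximum cocliques of $G$.
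\end{corollary}
\begin{proof}
These combinations are optimal by linearity. Conversely, equality in (\ref{chain}) forces equality in (\ref{tangent}) for every $\x_k$, with $s=\omega(G)$. As $t^m$ is strictly convex, each nonzero $\x_k$ equals $a_k{\bf e}_{T_k}$ with $a_k>0$ and $|T_k|=\omega(G)$. Its support $T_k$ is therefore a maximum coclique. The weights $\omega(G)a_k^m$ sum to $\langle\X,\I\rangle=1$.
\end{proof}

\begin{definition}{\bf\cite{CD12}}
The adjacency tensor $\A$ of $G$ has entry $1/(m-1)!$ at $(i_1,\dots,i_m)$ if $\{i_1,\dots,i_m\}\in E$, and entry $0$ otherwise.
\end{definition}

The upper bound for the coclique number needs neither (P) nor duality.

\begin{theorem}\label{bound}{\bf\cite[Theorem 5.2]{CHQ18}}
If $\A$ is the adjacency tensor of an $m$-uniform hypergraph $G=([n],E)$, then
$$
\omega(G)^{m-1}\leq\min\{\lambda\in\mathbb{N}:\ \lambda(\A+\I)-\E\in\COP\}.
$$
\end{theorem}
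\begin{proof}
The set on the right contains $n^{m-1}$, by $\A\geq0$ and Lemma \ref{mean} with $s=n$. Let $\lambda$ be any element of it, and let $S$ be a maximum coclique. Then $\A{\bf e}_S^m=0$, so
$$
0\leq\big(\lambda(\A+\I)-\E\big){\bf e}_S^m=\lambda\,\omega(G)-\omega(G)^m .
$$
Dividing by $\omega(G)$ gives the result.
\end{proof}

\section{Conditions for copositivity of tensors}
The algorithm of \cite{CHQ18}, like its predecessors \cite{BD08,CHQ17,SBD12}, subdivides the standard simplex $S_0=\{\x\in\mathbb{R}^n_+:\sum_i x_i=1\}$ and tests each piece against a cone $\mathbb{M}\subseteq\COP$. In this section, $\A$ is a general tensor in $\mathbb{S}_{m,n}$, and $\mathbb{N}^+_{m,n}$ is the cone of nonnegative symmetric tensors.

\subsection{The test on a simplex}
For a simplex $S$ with vertices ${\bf u}_1,\dots,{\bf u}_n$, put $U=({\bf u}_1,\dots,{\bf u}_n)$, and let $U^T\A U$ be the tensor with entries $\langle\A,{\bf u}_{i_1}\circ\cdots\circ{\bf u}_{i_m}\rangle$. Part (i) below is proved as in \cite{CHQ18}. For part (ii), we replace the lemma quoted there from \cite{CHQ17} by a direct estimate, which also gives a value of $\varepsilon$.

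\begin{theorem}{\bf\cite[Theorems 3.1 and 3.2]{CHQ18}}
Let $\mathbb{M}\subseteq\COP$.

{\rm (i)} If $U^T\A U\in\mathbb{M}$, then $\A\x^m\geq0$ on $S$.

{\rm (ii)} If $\A$ is strictly copositive and $\mathbb{M}\supseteq\mathbb{N}^+_{m,n}$, then there is $\varepsilon>0$ such that $U^T\A U\in\mathbb{M}$ for every simplex $S\subseteq S_0$ of Euclidean diameter less than $\varepsilon$.
\end{theorem}
\begin{proof}
(i) Each $\x\in S$ equals $U{\bf y}$ for some ${\bf y}\in\mathbb{R}^n_+$. By multilinearity, $\A\x^m=(U^T\A U){\bf y}^m\geq0$.

(ii) Let $\mu=\min_{\x\in S_0}\A\x^m>0$ and $\alpha=\max|a_{i_1\cdots i_m}|>0$, and put $\varepsilon=\mu/((m-1)\alpha\sqrt n)$. In $\langle\A,{\bf u}_{i_1}\circ\cdots\circ{\bf u}_{i_m}\rangle$, replace ${\bf u}_{i_2},\dots,{\bf u}_{i_m}$ by ${\bf u}_{i_1}$ one at a time. All vertices have $1$-norm $1$, so replacing ${\bf u}_{i_j}$ changes the value by at most $\alpha\|{\bf u}_{i_j}-{\bf u}_{i_1}\|_1<\alpha\sqrt n\,\varepsilon$. The final value is at least $\mu$. Hence every entry of $U^T\A U$ is positive.
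\end{proof}

\subsection{The subcone defined by $Z$-tensors}
Let $Z(\A)$ be obtained from $\A$ by keeping the diagonal entries and replacing every other entry $a$ by $\min\{a,0\}$. Extending a matrix cone of \cite{SBD12}, the authors of \cite{CHQ18} define
$$
\begin{array}{ll}
\mathbb{H}_1=\{\A\in\mathbb{S}_{m,n}: Z(\A)\x^m\geq0\mbox{ for all }\x\in\mathbb{R}^n\} & \mbox{for even }m,\\[2pt]
\mathbb{H}_2=\{\A\in\mathbb{S}_{m,n}: Z(\A)\x^m\geq0\mbox{ for all }\x\in\mathbb{R}^n_+\} & \mbox{for odd }m.
\end{array}
$$
They derive the convexity of these sets from the monotonicity of the spectral radius of nonnegative tensors. The standard device of passing from $\x$ to its entrywise absolute value $|\x|$ makes eigenvalues unnecessary.

\begin{theorem}{\bf\cite[Theorems 4.1 and 4.2]{CHQ18}}
Let $\mathbb{H}=\mathbb{H}_1$ for even $m$ and $\mathbb{H}=\mathbb{H}_2$ for odd $m$. Then $\mathbb{H}$ is a convex cone, and $\mathbb{N}^+_{m,n}\subseteq\mathbb{H}\subseteq\COP$.
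\end{theorem}
\begin{proof}
For even $m$ we have $Z(\A)\x^m\geq Z(\A)|\x|^m$, because the diagonal terms agree and the other coefficients are nonpositive. So, for either parity, $\mathbb{H}$ is defined by the inequalities $Z(\A)\x^m\geq0$ with $\x\in\mathbb{R}^n_+$. For each such $\x$, the left side is a concave, positively homogeneous function of $\A$, since $\min\{a,0\}$ is one of $a$. Hence $\mathbb{H}$ is a convex cone. The first inclusion holds because $\A\geq0$ implies $Z(\A)\geq0$, and the second because $\A\geq Z(\A)$.
\end{proof}

\section{Conclusions}
The completely positive formulation of the coclique number follows by summing the power mean inequality over the factors of a feasible tensor, and the case of equality describes the optimal solutions. The copositive upper bound follows by testing the indicator vector of a maximum coclique.

Unlike the formulation, the bound is not always exact. For a single edge on three vertices, $\omega(G)^2=4$, while the form of $4(\A+\I)-\E$ takes the value $-3$ at $(1,1,1)$, as observed in \cite[Section 6]{CHQ18}. We have not addressed the question of which hypergraphs give equality in Theorem \ref{bound}.

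\end{document}
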